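# ABSORBING $p$-NORM AND POLYHEDRAL TERMS INTO SYMMETRIC DUAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

The symmetric dual programs of Chandra and Husain are built from a twice continuously differentiable convex-concave kernel and two square root terms. We ask which other nondifferentiable terms occur as attained saddle values of such functions. If one component of the saddle point must stay in a compact set, then the $p$-norm ($1<p<\infty$, dimension at least two) has a kernel of class $C^{2,\gamma}$, $0<\gamma\le 1$, exactly when $p\le 1+1/\gamma$. Without this requirement it has a $C^\infty$ kernel. For the support function of a polytope, the least number of sign restrictions and square roots equals a coloured version of the nonnegative rank.

## 1. Introduction

Dantzig, Eisenberg and Cottle [4] attached a pair of symmetric dual programs to a differentiable kernel $K(x,y)$. Chandra and Husain [3] brought differentiable and nondifferentiable pairs under one theory by adding square roots of quadratic forms to a twice continuously differentiable kernel. They also proposed a pair containing the $p$-norms of Mond and Schechter [9], who later admitted arbitrary support functions [10].

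A square root can be absorbed into the kernel, because $(x^TBx)^{1/2}$ is the saddle value of the cubic $x^TBz+\lambda(1-z^TBz)$ with $\lambda\ge0$. This raises the question of which other terms the class in [3] covers once auxiliary variables are allowed, and at what cost.

The closest earlier work concerns projections of feasible sets. Yannakakis [16] characterized the size of linear lifts by nonnegative factorizations, Gouveia, Parrilo and Thomas [7] treated conic lifts, and Saunderson [14] found obstructions to lifts over products of smooth cones. Kiselman [8] studied the smoothness of projections of smooth convex bodies. These results do not apply to a general kernel, which need not be the Lagrangian of a convex program.

We first find the exact smoothness with which a $p$-norm can be absorbed. We assume that one component of the saddle point stays in a compact set, which is weaker than the Hessian hypothesis of [3]. For $1<p<\infty$ and dimension at least two, a kernel of class $C^{2,\gamma}$, $0<\gamma\le1$, then exists if and only if $p\le1+1/\gamma$ (Theorem 2). In particular, no such $C^3$ kernel exists for $2<p<\infty$, however many variables it has. The compactness assumption cannot be omitted (Theorem 4).

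The cases $p=1$ and $p=\infty$ are polyhedral. For every polytope we find the exact number of sign restrictions and square roots needed, with no compactness assumption (Theorem 3). This is an analogue of Yannakakis's theorem for all twice continuously differentiable convex-concave kernels.

## 2. Notation and statement of the problem

For a symmetric positive semidefinite matrix $B$, put $|x|_B=(x^TBx)^{1/2}$. The Euclidean norm is $|\cdot|$, the $p$-norm is $\|\cdot\|_p$, and $1/p+1/q=1$. Gradients in $x$ and $y$ are written $\nabla_1$ and $\nabla_2$. A function is of class $C^{2,\gamma}$, $0<\gamma\le1$, if its second derivatives are locally Hölder continuous with exponent $\gamma$. The letter $\kappa$ denotes positive constants.

The programs of [3] are as follows.

Primal (P):
$$\begin{aligned}&\text{Minimize} && F=K(x,y)-y^T\nabla_2K(x,y)+|x|_B\\ &\text{subject to:} && \nabla_2K(x,y)\le Cw,\quad |w|_C\le1,\quad x,y\ge0;\end{aligned}$$

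Dual (D):
$$\begin{aligned}&\text{Maximize} && G=K(x,y)-x^T\nabla_1K(x,y)-|y|_C\\ &\text{subject to:} && \nabla_1K(x,y)\ge -Bz,\quad |z|_B\le1,\quad x,y\ge0.\end{aligned}$$

The strong duality theorem of [3] concludes that some $(x,y)$, with suitable $w$ and $z$, is feasible for both programs and has $F=G$. At a common feasible point,
$$F-G=x^T(\nabla_1K+Bz)+y^T(Cw-\nabla_2K)+(|x|_B-x^TBz)+(|y|_C-y^TCw)$$
is a sum of nonnegative terms. For convex-concave $K$, the conclusion therefore says that $K+|x|_B-|y|_C$ has a saddle point on the product of the orthants. We take this conclusion as our requirement, and we also allow variables without sign restrictions.

Let $Q\subset R^d$ be nonempty, compact and convex, and let $s(a)=s_Q(a)=\max\{a^Tv: v\in Q\}$. A *representation* of $s$ is a function
$$L(a,x,y)=K(a,x,y)+|(a,x)|_B-|y|_C$$
on $R^d\times X\times Y$, where

- (i) $X=\{x\in U: x_i\ge0,\ i\in I\}$ and $Y=\{y\in V: y_j\ge0,\ j\in J\}$, with $U\subset R^n$ and $V\subset R^m$ open and convex;
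- (ii) $K$ is of class $C^2$ on an open set containing $R^d\times X\times Y$, and on that product it is convex in $(a,x)$ and concave in $y$;
- (iii) for every $a\in R^d$, the function $L(a,\cdot,\cdot)$ has a saddle point $(x_a,y_a)$ on $X\times Y$ with value $s(a)$.

Its *size* is $|I|+|J|$ plus the number of nonzero matrices among $B$ and $C$. Its *class* is that of $K$. It is *tame* if the saddle points for $|a|\le1$ can be chosen so that either all the $x_a$ lie in a compact subset of $X$, or all the $y_a$ lie in a compact subset of $Y$. We write $(x_0,y_0)$ for the saddle point at $a=0$.

Tameness holds under the Hessian hypothesis of [3]. Indeed,
$$s(a)\le L\big(a,\tfrac12(x_0+x_{2a}),y_a\big)\le\tfrac12L(0,x_0,y_a)+s(a),$$
so every $y_a$ maximizes $L(0,x_0,\cdot)$. If $\nabla_{22}K(0,x_0,y_0)$ is negative definite, this maximizer is unique.

## 3. Multipliers

We begin by simplifying the form of a representation.

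**LEMMA 1.** *Every representation can be replaced by one of the same size in which*
$$L(a,x,y)=H(x,y)+a^TEy,\qquad Ey_a\in Q,\qquad a^TEy_a=s(a),\tag{1}$$
*where $H$ is of class $C^2$ and $E$ is a matrix. Tameness and the class $C^{2,\gamma}$ are preserved.*

**Proof.** Write $u=(a,x)$ and $u_a=(a,x_a)$. Consider
$$K+u^TBz+\lambda(1-|z|_B^2)-y^TCw-\mu(1-|w|_C^2),\qquad \lambda,\mu\ge0.\tag{2}$$
We omit $\lambda,z$ if $B=0$, and $\mu,w$ if $C=0$. This kernel is convex in $(a,x,\lambda,w)$ and concave in $(y,z,\mu)$.

By the subdifferential sum rule there is $z_a$, with $|z_a|_B\le1$ and $u_a^TBz_a=|u_a|_B$, such that $x_a$ minimizes $K(a,x,y_a)+u^TBz_a$ on $X$. We take $z_a$ in the range of $B$, so that it is bounded. With $\lambda_a=\frac12|u_a|_B$ we have
$$|u_a-2\lambda_az_a|_B^2=-4\lambda_a^2(1-|z_a|_B^2).$$
Both sides must vanish, so $Bu_a=2\lambda_aBz_a$ and $\lambda_a(1-|z_a|_B^2)=0$. Choose $w_a$ and $\mu_a=\frac12|y_a|_C$ in the same way. These relations are the saddle point conditions for (2), and the value is $s(a)$. Size, class and tameness are preserved, so we may assume that $B=0$ and $C=0$.

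Now let $v_a=\nabla_aK(a,x_a,y_a)$. Convexity and the minimality of $x_a$ give
$$K(a',x,y_a)\ge s(a)+v_a^T(a'-a)\qquad(a'\in R^d,\ x\in X).\tag{3}$$
Taking $x=x_{a'}$ shows that $v_a$ is a subgradient of $s$ at $a$. Hence $v_a\in Q$ and $a^Tv_a=s(a)$.

Introduce a free minimizing variable $a'$ and a free maximizing variable $v$, and use the kernel $K(a',x,y)+v^T(a-a')$. By (3) it has the saddle point $((a,x_a),(y_a,v_a))$. It has the form (1), and the new components are bounded for $|a|\le1$. ∎

In all the lower bounds we assume (1). Put
$$S_a(y)=s(a)-a^TEy,\qquad Y^*=\{y\in Y: H(x,y)\ge0\text{ for all }x\in X\}.$$
The set $Y^*$ is convex. The saddle inequalities give
$$H(x_a,y)\le S_a(y)\quad(y\in Y),\qquad y_a\in Y^*,\qquad S_a(y_a)=0.\tag{4}$$
Thus $S_a\ge0$ on $Y^*$ for every $a$, that is, $EY^*\subset Q$. Also, for $y\in Y^*$ we have $H(x_0,y)=0$, and $x_0$ minimizes $H(\cdot,y)$.

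Let $I_0$ consist of the $i\in I$ for which the $i$th component of $x_0$ is zero. Then
$$\frac{\partial H}{\partial x_i}(x_0,y)=0\qquad(i\notin I_0,\ y\in Y^*).\tag{5}$$
Regarding $I_0$ and $J$ as disjoint index sets, define
$$c_i(y)=\frac{\partial H}{\partial x_i}(x_0,y)\quad(i\in I_0),\qquad c_j(y)=y_j\quad(j\in J).$$
The number of these functions is at most the size. They are nonnegative and concave on $Y^*$, since there $c_i(y)=\lim_{t\downarrow0}H(x_0+te_i,y)/t$. They need not be concave elsewhere, and the inequalities $c_k\ge0$ need not describe $Y^*$.

For $u\in Y^*$ put $\ell_{k,u}(y)=c_k(u)+\nabla c_k(u)^T(y-u)$. Then
$$0\le c_k\le\ell_{k,u}\quad\text{on }Y^*.\tag{6}$$

**LEMMA 2.** *If $u\in Y^*$ and $S_a(u)=0$, then there are $\lambda_k\ge0$ such that $\lambda_kc_k(u)=0$ and*
$$S_a=\sum_k\lambda_k\ell_{k,u}\quad\text{on }Y^*.\tag{7}$$

**Proof.** Put $\xi=x_a-x_0$ and $x(t)=x_0+t\xi$ for $0\le t\le1$. By (4) and convexity, $H(x(t),y)\le tS_a(y)$ on $Y$. Both sides vanish at $y=u$, so $u$ maximizes $H(x(t),y)+ta^TEy$ on $Y$. Consequently the vector
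$$\beta(t)=-\nabla_2H(x(t),u)-tE^Ta$$
is nonnegative, and $\beta_j(t)=0$ unless $j\in J$ and $u_j=0$. Put $\lambda_j=\beta_j'(0)$ if $\beta_j(0)=0$, and $\lambda_j=0$ otherwise. Then $\lambda_j\ge0$, and $\lambda_j=0$ unless $j\in J$ and $u_j=0$.

Let $y\in Y^*$ and $\eta=y-u$. Since $H(x_0,\cdot)$ vanishes on $Y^*$, we have $0=\beta(0)^T\eta=\sum_{j\in J}\beta_j(0)y_j$. Thus $\eta_j=0$ whenever $\beta_j(0)>0$, and
$$\sum_{j\in J}\lambda_j\eta_j=\beta'(0)^T\eta=-\xi^T\nabla_{12}H(x_0,u)\eta-a^TE\eta.\tag{8}$$

For $i\in I_0$ put $\lambda_i=\xi_i\ge0$. Differentiating $H(x(t),u)=0$ at $t=0$ and using (5) gives $\sum_{i\in I_0}\lambda_ic_i(u)=0$. By (5) and the equality of mixed derivatives,
$$\xi^T\nabla_{12}H(x_0,u)\eta=\sum_{i\in I_0}\lambda_i\nabla c_i(u)^T\eta.$$
Substituting this into (8), and noting that $-a^TE\eta=S_a(y)$, gives (7). ∎

## 4. $p$-norm terms

We first bound the order of contact between a representable function and its tangent plane.

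**THEOREM 1 (Order of contact).** *Let $s_Q$ have a tame representation of class $C^{2,\gamma}$, $0<\gamma\le1$, of any size. Let $\bar v$ be the only maximizer of $\bar a^Tv$ on $Q$, let $b\in R^d$, and suppose that*
$$\Delta(\varepsilon)=s(\bar a+\varepsilon b)-(\bar a+\varepsilon b)^T\bar v$$
*is positive for all $\varepsilon>0$. Then*
$$\liminf_{\varepsilon\downarrow0}\ \Delta(\varepsilon)/\varepsilon^{1+1/\gamma}>0.$$

**Proof.** By homogeneity we may assume that $|\bar a|<1$. Write $a=\bar a+\varepsilon b$, with $\varepsilon$ small, and put $\varphi(y)=b^T(Ey-\bar v)$. Then
$$S_{\bar a+\varepsilon b}=S_{\bar a}-\varepsilon\varphi+\Delta(\varepsilon).\tag{9}$$

*Case 1: the $x_a$ stay in a compact set.* Here we adapt the usual estimate of a value function along a linearized feasible direction; see [2].

Let $u=y_{\bar a}$, so that $Eu=\bar v$, and let $W$ be the linear span of $Y^*-u$. The polyhedral cone
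$$T=\{\eta\in W:\nabla c_k(u)^T\eta\ge0\text{ whenever }c_k(u)=0\}$$
contains $Y^*-u$. By Lemma 2, $\bar a^TE\eta\le0$ on $T$.

Take a finite set of generators of $T$. Suppose that each generator with $\bar a^TE\eta=0$ satisfied $b^TE\eta\le0$. Then $a^TE\eta\le0$ on $T$ for small $\varepsilon$, and the choice $\eta=y_a-u$ would give $\Delta(\varepsilon)\le0$. Hence there is $\eta\in T$ with $\bar a^TE\eta=0$ and $b^TE\eta=1$.

For small $t>0$ the point $u+t\eta$ belongs to $Y$. The function $H(x_0,\cdot)$ and the functions in (5) vanish on $Y^*$, so they and their derivatives along $W$ vanish at $u$. They are therefore $O(t^{1+\gamma})$ at $u+t\eta$. For $i\in I_0$ we have $c_i(u+t\eta)\ge-\kappa t^{1+\gamma}$ and $(x_a-x_0)_i\ge0$. Since $x_a$ is bounded, convexity gives
$$H(x_a,u+t\eta)\ge H(x_0,u+t\eta)+(x_a-x_0)^T\nabla_1H(x_0,u+t\eta)\ge-\kappa t^{1+\gamma}.$$
By (4) and (9), the left side is at most $\Delta(\varepsilon)-\varepsilon t$. The choice $t=(\varepsilon/2\kappa)^{1/\gamma}$ proves the assertion.

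*Case 2: the $y_a$ stay in a compact set.* Since $Y^*$ is convex and closed in $Y$, the $y_a$ with $|a|\le1$ lie in a compact convex set $Z\subset Y^*$. We regard all functions as functions on $Z$. If $c_k$ vanishes on $Z$, so does $\ell_{k,u}$ for each $u\in Z$, and we discard the index $k$.

Let $u,u',y\in Z$ and $0<\rho\le1$, and put $y'=u'+\rho(y-u')$. By (6) and the Hölder continuity of $\nabla c_k$,
$$\rho\,\ell_{k,u'}(y)\le\ell_{k,u'}(y')\le c_k(y')+\kappa\rho^{1+\gamma}\le\ell_{k,u}(y')+\kappa\rho^{1+\gamma}.$$
Since $\ell_{k,u}(y')\le\ell_{k,u}(u')+\rho\,\ell_{k,u}(y)$, we obtain
$$\ell_{k,u'}\le\ell_{k,u}+\ell_{k,u}(u')/\rho+\kappa\rho^\gamma\quad\text{on }Z.\tag{10}$$

Suppose that the assertion fails. Let $\varepsilon\to0$ through a sequence along which $\delta=\Delta(2\varepsilon)=o(\varepsilon^{1+1/\gamma})$. Take $\rho=\delta^{1/(1+\gamma)}$, so that
$$\delta/\rho=\rho^\gamma=o(\varepsilon).$$
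Put $u=y_a$. From (9), $S_a(u)=0$ and $S_{\bar a+2\varepsilon b}(u)\ge0$ we get
$$S_{\bar a}(u)+2\Delta(\varepsilon)\le\delta.\tag{11}$$
Along a subsequence, $u\to\bar u\in Z$. Then $S_{\bar a}(\bar u)=0$, so $E\bar u=\bar v$ and $S_a(\bar u)=\Delta(\varepsilon)\le\delta$.

Let $\lambda_k$ be the multipliers in (7) for $a$ and $u$. They are bounded, because $\lambda_kc_k\le S_a$ and $c_k$ is positive somewhere on $Z$. Moreover,
$$\lambda_k\ell_{k,u}(\bar u)\le S_a(\bar u)\le\delta.\tag{12}$$

Let $\mathcal A$ be the set of affine functions on $Z$ whose absolute value is at most some multiple of $S_{\bar a}$. It is a finite-dimensional vector space, and so is closed. Call $k$ *strong* if $\ell_{k,\bar u}\in\mathcal A$, and *weak* otherwise.

If $k$ is strong, then $\ell_{k,\bar u}(u)\le\kappa\delta$ by (11). Together with (12), this lets us apply (10) in both directions, and we find
$$\lambda_k\ell_{k,u}=\lambda_k\ell_{k,\bar u}+o(\varepsilon)$$
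uniformly on $Z$. By (7) and (9), the function
$$\varepsilon\varphi+\sum_{k\text{ weak}}\lambda_k\ell_{k,u}$$
is therefore within $o(\varepsilon)$ of $\mathcal A$. Divide by $\varepsilon+\sum_{k\text{ weak}}\lambda_k$ and pass to a subsequence. We obtain nonnegative numbers $\alpha,\alpha_k$ with sum $1$ such that
$$\alpha\varphi+\sum_{k\text{ weak}}\alpha_k\ell_{k,\bar u}\in\mathcal A.$$

All the $\ell_{k,\bar u}$ are nonnegative. If $\alpha=0$, a weak index with $\alpha_k>0$ would thus be strong. Hence $\alpha>0$, and $\varphi\le\kappa S_{\bar a}$ on $Z$. But then (9) gives $\Delta(\varepsilon)=\varepsilon\varphi(u)-S_{\bar a}(u)\le0$ for small $\varepsilon$, a contradiction. ∎

The exponent in Theorem 1 is best possible for every $\gamma$.

**THEOREM 2 ($p$-norms).** *Let $d\ge2$, $1<p<\infty$ and $0<\gamma\le1$. The norm $\|a\|_p$ on $R^d$ has a tame representation of class $C^{2,\gamma}$ if and only if*
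$$p\le1+1/\gamma.$$
*When this holds, the least size of such a representation is $1$.*

**Proof.** Here $Q$ is the unit ball of the $q$-norm. For $\bar a=\bar v=e_1$ and $b=e_2$ we have $\Delta(\varepsilon)=(1+\varepsilon^p)^{1/p}-1\sim\varepsilon^p/p$. Theorem 1 therefore gives $p\le1+1/\gamma$. Size zero is impossible, since (7) would make every $S_a$ vanish on $Y^*$, and $s$ would be linear.

Conversely, let $p\le1+1/\gamma$, that is, $\gamma\le q-1$. Choose a $C^\infty$ function $e:R\to[0,1]$ which equals $1$ near $-\infty$, vanishes on $[0,\infty)$, and satisfies $-q(q-1)\le e'\le0$. Put
$$\psi(t)=\exp\Big(-\int_{\log t}^\infty e(\tau)\,d\tau\Big)\quad(t>0),\qquad\psi(0)=0.$$
Then $\psi\le1$, $\psi(t)=1$ for $t\ge1$, and $\psi(t)=\kappa t$ for small $t$. With $e$ and $e'$ evaluated at $\log t$,
$$t^2\psi''=\big(e'+e(e-1)\big)\psi\le0,\qquad t^{2-q}(t^q\psi)''=\big(e'+(e+q)(e+q-1)\big)\psi\ge0.$$
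Thus $\psi$ is concave on $[0,\infty)$, and $|t|^q\psi(|t|)$ is convex on $R$.

On $R^2$ define
$$\Phi(\lambda,t)=\lambda|t|^q\psi(|t/\lambda|)\quad(\lambda\ne0),\qquad\Phi(0,t)=0.$$
This function is smooth off the axes. It equals $\lambda|t|^q$ near a point $(0,t)$ with $t\ne0$, and $\pm\kappa|t|^{q+1}$ near a point $(\lambda,0)$ with $\lambda\ne0$. So it is of class $C^{2,\gamma}$ away from the origin.

Since $\Phi$ is positively homogeneous of degree $q+1>2$, it is of class $C^2$ on $R^2$. Its second derivatives are homogeneous of degree $q-1\ge\gamma$. They satisfy a Hölder condition between any two points $\xi,\xi'$ of the unit disc: if $|\xi-\xi'|\le|\xi|/2$, rescale to $|\xi|=1$, and otherwise use the bound $\kappa|\cdot|^{q-1}$ at both points. Hence $\Phi$ is of class $C^{2,\gamma}$ on $R^2$.

Take $B=0$, $C=0$, the minimizing variables $\lambda\ge0$ and $\rho>0$, the maximizing variable $v\in R^d$, and
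$$K=a^Tv+\lambda-\sum_{i=1}^d\rho\,\Phi(\lambda/\rho,v_i).\tag{13}$$
For $\lambda>0$ the $i$th summand is $\lambda|v_i|^q\psi(\rho|v_i|/\lambda)$. It is convex in $v_i$, and it is concave in $(\lambda,\rho)$ as the perspective of a concave function. By continuity, $K$ is convex-concave on its whole domain.

Given $a$, choose $v$ with $\|v\|_q=1$ and $a^Tv=\|a\|_p$. Then
$$a_i=\|a\|_p\,|v_i|^{q-1}\operatorname{sgn}v_i.\tag{14}$$
Put $\lambda=\|a\|_p/q$, and choose $\rho\ge1$ so that $\rho|v_i|>\lambda$ whenever $v_i\ne0$. At this point $K=\|a\|_p$, and $\nabla_vK=0$ by (14). Since $\psi\le1$, any other $(\lambda',\rho')$ gives
$$K\ge a^Tv+\lambda'(1-\|v\|_q^q)=\|a\|_p.$$
So we have a saddle point. The representation has size $1$, and it is tame because $\|v\|_q=1$. ∎

Writing $\rho=1+\rho'$ and $v=v'-v''$ places (13) on a product of closed orthants, as in [3].

## 5. Polyhedral terms

Let $Q$ be a polytope of positive dimension with vertex set $\mathcal V$. For each facet $\Gamma$ choose a vector $a_\Gamma$ exposing it. The *slack* of $\Gamma$ is the function $\sigma_\Gamma(v)=s(a_\Gamma)-a_\Gamma^Tv$ on $\mathcal V$.

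A *factorization* is a finite family of nonnegative functions $f_t$ on $\mathcal V$, together with coefficients $\Lambda_{\Gamma t}\ge0$, such that
$$\sigma_\Gamma=\sum_t\Lambda_{\Gamma t}f_t\quad\text{for every facet }\Gamma.$$
By Yannakakis [16], the least number of members in a factorization is the extension complexity $\operatorname{xc}(Q)$. This is the least number of inequalities in a linear description of a polyhedron that projects onto $Q$.

Colour the members of a factorization so that two members with a common zero have different colours. Let $\chi(Q)$ be the least number of colours needed, over all factorizations.

**THEOREM 3 (Polytopes).** *The least size of a representation of $s_Q$ is $\chi(Q)$. It is achieved by a tame representation of class $C^\infty$ without square root terms.*

**Proof.** Take a representation of size $r$. We first show that, for $u,u'\in Y^*$,
$$c_k(u)=0\ \text{ and }\ \ell_{k,u}(u')=0\quad\text{imply}\quad\ell_{k,u}=\ell_{k,u'}\text{ on }Y^*.\tag{15}$$
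The function $\ell_{k,u}$ vanishes on the segment $[u,u']$, and by (6) so does $c_k$. Hence $c_k(u')=0$ and $\ell_{k,u'}(u)=0$, so the hypothesis is symmetric in $u$ and $u'$. The function $\ell_{k,u}-c_k$ is nonnegative on $Y^*$ and vanishes at $u'$. Its derivative at $u'$ towards any $y\in Y^*$ is therefore nonnegative. This derivative equals $\ell_{k,u}(y)-\ell_{k,u'}(y)$, and symmetry gives (15).

Each vertex $v$ is an exposed point, so (1) and (4) provide $u_v\in Y^*$ with $Eu_v=v$. As the members of colour $k$, take the distinct functions
$$v'\mapsto\ell_{k,u_v}(u_{v'}),\qquad\text{where }v\in\mathcal V\text{ and }c_k(u_v)=0.$$
They are nonnegative by (6). By (15), two of them with a common zero coincide. For a facet $\Gamma$, apply Lemma 2 with $a=a_\Gamma$ and $u=u_v$, where $v$ is any vertex of $\Gamma$. This writes $\sigma_\Gamma$ as a nonnegative combination of members. Hence $\chi(Q)\le r$.

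Conversely, take a factorization with $r$ colours in which no member is identically zero. Write $f(v)=(f_t(v))_t$, and let $\bar z$ be the average of the vectors $f(v)$. Choose $\delta>0$ smaller than every $\bar z_t$ and every positive $f_t(v)$. Let $\theta$ be a nonnegative convex $C^\infty$ function with $\theta(0)=1$ which vanishes on $[\delta,\infty)$. Convexity forces $\theta>1$ on $(-\infty,0)$. Put
$$g_k(z)=1-\sum_{t\text{ of colour }k}\theta(z_t),\qquad k=1,\dots,r.$$
Consider the problem of maximizing $a^Tv$ subject to $g_k(z)\ge0$ on the affine space
$$\Big\{(v,z): v\in\operatorname{aff}Q,\ \ s(a_\Gamma)-a_\Gamma^Tv=\sum_t\Lambda_{\Gamma t}z_t\text{ for all }\Gamma\Big\}.$$

A feasible point has $z\ge0$, and hence $v\in Q$. Each point $(v,f(v))$ with $v\in\mathcal V$ is feasible, since at most one member of each colour vanishes at $v$. So the maximum is $s(a)$, and it is attained at one of these finitely many points. At their average every $g_k$ equals $1$, so Slater's condition holds.

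By the Kuhn–Tucker theorem, $a^Tv+\sum_kx_kg_k(z)$, with $x\ge0$, has a saddle point with value $s(a)$. Taking affine coordinates on the space above as the free variable $y$ gives the required representation. ∎

Every variable in (P) and (D) is restricted in sign. A representation of that form therefore has $n+m\ge\chi(Q)-2$.

## 6. Special cases

Say that $\Gamma$ *uses* $f_t$ if $\Lambda_{\Gamma t}>0$. In that case $f_t$ vanishes at the vertices of $\Gamma$. We discard unused members. Facets that use different members of the same colour must be disjoint.

(i) *For $\|a\|_1$ on $R^d$ the least size is $d$.* Here $Q=[-1,1]^d$, and the slacks $1\pm v_i$ can both receive colour $i$. Conversely, the $d$ slacks that vanish at a given vertex are linearly independent. They are combinations of members vanishing there, and there is at most one such member of each colour.

(ii) *For $\|a\|_\infty$ on $R^d$ the least size is $\min\{2d,2^{d-1}\}$.* Here $Q$ is the cross-polytope. The indicator functions of the vertices give a factorization with $2d$ colours. The slacks themselves, coloured in opposite pairs, give one with $2^{d-1}$ colours.

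Now take any factorization with $r$ colours. Only opposite facets are disjoint, so a colour has at most two members. If it has two, their zero sets are the vertex sets of two opposite facets, and no other facet uses them. Call these facets exceptional. If $h$ colours have two members, at most $2h$ facets are exceptional.

We average a standard fooling set; compare [6]. Put $v_k=e_k$ and $v_{k+d}=-e_k$ for $1\le k\le d$, with indices taken modulo $2d$. Let $\Gamma_k$ be the facet with vertices $v_{k+1},\dots,v_{k+d}$. It uses some member that is positive at $v_k$. These $2d$ members are distinct, because for $k\ne l$ either $v_k\in\Gamma_l$ or $v_l\in\Gamma_k$.

The same holds after any change of signs of the coordinates. On average over these changes, at most $2d\cdot2h/2^d$ of the $\Gamma_k$ are exceptional. Hence
$$r\ge h+2d\,(1-h/2^{d-1}).$$
If $h\le2^{d-1}$, the right side is a convex combination of $2^{d-1}$ and $2d$. Otherwise $r\ge h>2^{d-1}$.

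(iii) *If every two facets of $Q$ meet, the least size is $\operatorname{xc}(Q)$.* In this case each colour has one member. Nonlinear kernels and square roots then save nothing over linear programming.

This applies to the perfect matching polytope of the complete graph on an even number $N\ge6$ of nodes. By Edmonds [5], each facet requires either that a given edge be absent, or that exactly one edge leave a given odd set of between $3$ and $N-3$ nodes. Any two such requirements can be met together.

- Two odd sets divide the nodes into four cells. Exactly two cells are odd, and both sets separate them. Join these two by one edge, and match the remaining nodes within their cells.
- For an odd set and an edge, choose the single leaving edge to be different from the given edge. If the given edge does not leave the set, let the leaving edge cover one of its ends.
- Two edges are avoided by one of any three edge-disjoint perfect matchings.

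The theorem of Rothvoss [13], that $\operatorname{xc}(Q)=2^{\Omega(N)}$, thus extends without loss to every representation. This is so although the tangent cones at the vertices have linear lifts of size $O(N^3)$ [15].

(iv) *For some $0/1$ polytopes the least size is exponentially smaller than $\operatorname{xc}(Q)$.* Let $d\ge3$. A greedy choice gives a set $A_0\subset\{0,1\}^d$ of at least $2^d/d^2$ points with mutual Hamming distances at least $3$. For $A\subset A_0$, let $Q_A$ be the convex hull of $\{0,1\}^d\setminus A$.

This polytope is obtained from the unit cube by cutting off disjoint corner simplices, one for each point of $A$. The slacks of all these cuts can share one colour, so $\chi(Q_A)\le d+1$.

By [1, Theorem 1], any family of $\mathcal N\ge2$ distinct $0/1$ polytopes of positive dimension in $R^d$ has a member with $\operatorname{xc}^2\ge(\log_2\mathcal N)/(32d^2)$. The same statement holds with the fourth power of the semidefinite extension complexity in place of $\operatorname{xc}^2$. Hence some $Q_A$ has $\operatorname{xc}(Q_A)\ge2^{d/2}/(6d^2)$, and some $Q_A$ has only exponentially large semidefinite lifts. Lower bounds for linear or semidefinite lifts, such as [13] and the recent preprint [11], therefore do not automatically pass to representations.

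## 7. Certain extensions

We finally examine the hypotheses of the lower bounds.

(i) *Kernels with Lipschitz gradient.* Second derivatives are essential. For any $Q$, consider the familiar augmented Lagrangian (compare [12])
$$K(a,y)=\max_{v\in Q}\big\{a^Tv-\tfrac12|v-y|^2\big\}=a^Ty+\tfrac12|a|^2-\tfrac12\operatorname{dist}(a+y,Q)^2.$$
It is convex-concave and has a Lipschitz gradient. Its maximum over $y\in R^d$ is $s_Q(a)$ and is attained in $Q$. No sign restriction is needed.

(ii) *Representations that are not tame.* The threshold in Theorem 2 disappears if both components of the saddle point may escape to infinity.

**THEOREM 4.** *For every $1<p<\infty$, the norm $\|a\|_p$ on $R^d$ has a representation of class $C^\infty$ and size $d$.*

**Proof.** Let $P=\{(v,w)\in R^2:w\ge|v|^q\}$. Choose a $C^\infty$ function $\theta$ which vanishes on $(-\infty,0]$ and has $\theta''>0$ on $(0,\infty)$. For $t>0$ put
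$$g_t(v,w)=t^{q-1}\sum_\pm\theta\Big(\pm\frac{qv}t-\frac w{t^q}-\frac{q-1}2\Big).$$
This function is convex and nonnegative. Let $\Sigma_t$ be its support. On $P\cap\Sigma_t$, the numbers $|v|/t$ and $w/t^q$ lie between two positive constants independent of $t$. Hence
$$c(v,w)=w-\int_0^\infty g_t(v,w)\,dt$$
is finite and concave on $P$, and $c(0,1)=1$.

Multiply $\theta$ by a constant so that $c(1,1)=0$. By scaling, $c$ then vanishes on the whole boundary of $P$. By concavity, $c\ge0$ on $P$.

Put $N=2/(q-1)$ and
$$Z=\{(v,w,\rho):(v,w)\in P,\ \rho\ge0,\ \kappa|v|^{N+1}\le w^N\rho\}.$$
This set is closed and convex, contains no line, and projects onto $P$. Since $N+1-qN=-1$, we can fix $\kappa$ so large that
$$(v,w,\rho)\in Z\ \text{ and }\ (v,w)\in\Sigma_t\quad\text{imply}\quad t\rho\ge3.\tag{16}$$

Let $\phi_1,\phi_2,\dots$ be dense among the affine functions that are nonpositive on $Z$. Put $\pi=\sum_j\varepsilon_j\theta(\phi_j)$, where the $\varepsilon_j>0$ decrease fast enough for $\pi$ to be of class $C^\infty$. Then $\pi$ is convex and nonnegative, and it vanishes on $Z$. At a point outside $Z$, the gradients of the $\phi_j$ that are positive there span $R^3$, because $Z$ contains no line. So the Hessian of $\pi$ is positive definite outside $Z$.

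Let $V_0=\{(v,w,\rho):|v|<2,\ |w|<2\}$, and choose $T$ so that $g_t=0$ on $V_0$ for $t\ge T$. Take a $C^\infty$ function $\zeta:R\to[0,1]$ which vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. For $y=(v,w,\rho)$ put
$$\tilde g_t(y)=\zeta(t\rho)\,g_t(v,w).$$

The Hessian of $\tilde g_t$ is positive semidefinite except possibly where $1\le t\rho\le2$ and $(v,w)\in\Sigma_t$. As $t$ ranges over a compact subinterval of $(0,T]$, these exceptional points in the closure of $V_0$ form a compact set. By (16), that set is disjoint from $Z$. Hence there is a continuous positive function $\tau$ on $(0,T]$ such that $\pi+\sigma\tilde g_t$ is convex on $V_0$ whenever $0\le\sigma\le\tau(t)$.

Choose a concave $C^\infty$ function $\omega$ with $\omega(u)=u$ for $u\le\frac12$ and $0\le\omega\le1$ on $[0,\infty)$. For $\lambda\ge0$, $\mu>0$ and $y\in V_0$, define
$$h(\lambda,\mu,y)=\lambda w-\mu\int_0^T\Big[\pi(y)+\tau(t)\,\omega\Big(\frac\lambda{\mu\tau(t)}\Big)\tilde g_t(y)\Big]dt.$$
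Near any given $y$, the function $\tilde g_t$ vanishes for all sufficiently small $t$. So $h$ is of class $C^\infty$, also across $\lambda=0$. It is convex in $(\lambda,\mu)$ because $\omega$ is concave, and it is concave in $y$ by the choice of $\tau$.

Let $y\in Z\cap V_0$. Then $\pi(y)=0$ and $\nabla\pi(y)=0$. By (16), $\tilde g_t$ and $g_t$ agree near $y$ for each $t$. Since $\omega(u)\le u$, we have
$$h(\lambda,\mu,y)\ge\lambda c(v,w)\ge0.\tag{17}$$
Suppose also that $w=|v|^q$. For given $\lambda$ and all large $\mu$, we then have $h=0$ and $\nabla_yh=\lambda(\mathbf n,0)$, where
$$\mathbf n=(0,1)-\int_0^\infty\nabla g_t(v,w)\,dt.$$
The vector $\mathbf n$ is a supergradient of $c$ on $P$ at $(v,w)$. Since $c\ge0=c(v,w)$ and $c(0,1)=1$, it is a nonzero inner normal to $P$. It is therefore a positive multiple of $(-q|v|^{q-1}\operatorname{sgn}v,\,1)$.

Now take the maximizing variables $y_i=(v_i,w_i,\rho_i)\in V_0$, the minimizing variables $\lambda_i\ge0$, $\mu>0$ and $\nu\in R$, and the kernel
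$$K=\sum_{i=1}^da_iv_i+\nu\Big(1-\sum_{i=1}^dw_i\Big)+\sum_{i=1}^dh(\lambda_i,\mu,y_i).$$
Given $a$, choose $v$ as in (14), put $w_i=|v_i|^q$, and choose $\rho_i$ with $y_i\in Z$. Put $\nu=\|a\|_p/q$, and choose $\lambda_i\ge0$ so that
$$\lambda_i\mathbf n_i=\nu\,(-q|v_i|^{q-1}\operatorname{sgn}v_i,\,1).$$
For large $\mu$ we have $K=\|a\|_p$, and the gradient in the maximizing variables is zero by (14). By (17), no other choice of the minimizing variables gives a smaller value. This is the required saddle point. ∎

For $d\ge2$ and $p>2$, Theorem 2 shows that this representation is not tame. In the tame representation (13) the maximizing component is bounded, but our choice of $\rho$ is not. We leave open whether both components can be kept in compact sets when $2<p\le1+1/\gamma$.

## References

[1] G. Averkov, V. Kaibel and S. Weltge, "Maximum semidefinite and linear extension complexity of families of polytopes", *Math. Program.* 167 (2018), 381–394.

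[2] J.F. Bonnans and A. Shapiro, *Perturbation analysis of optimization problems* (Springer, New York, 2000).

[3] S. Chandra and I. Husain, "Symmetric dual nondifferentiable programs", *Bull. Austral. Math. Soc.* 24 (1981), 295–307.

[4] G.B. Dantzig, E. Eisenberg and R.W. Cottle, "Symmetric dual nonlinear programs", *Pacific J. Math.* 15 (1965), 809–812.

[5] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices", *J. Res. Nat. Bur. Standards Sect. B* 69 (1965), 125–130.

[6] S. Fiorini, V. Kaibel, K. Pashkovich and D.O. Theis, "Combinatorial bounds on nonnegative rank and extended formulations", *Discrete Math.* 313 (2013), 67–83.

[7] J. Gouveia, P.A. Parrilo and R.R. Thomas, "Lifts of convex sets and cone factorizations", *Math. Oper. Res.* 38 (2013), 248–264.

[8] C.O. Kiselman, "How smooth is the shadow of a smooth convex body?", *J. London Math. Soc.* (2) 33 (1986), 101–109.

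[9] B. Mond and M. Schechter, "A programming problem with an $L_p$ norm in the objective function", *J. Austral. Math. Soc. Ser. B* 19 (1975/1976), 332–342.

[10] B. Mond and M. Schechter, "Nondifferentiable symmetric duality", *Bull. Austral. Math. Soc.* 53 (1996), 177–188.

[11] OpenAI, "Exponential PSD rank of positively shifted matching matrices", preprint (2026), github.com/openai/math.

[12] R.T. Rockafellar, "A dual approach to solving nonlinear programming problems by unconstrained optimization", *Math. Programming* 5 (1973), 354–373.

[13] T. Rothvoss, "The matching polytope has exponential extension complexity", *J. ACM* 64 (2017), Article 41.

[14] J. Saunderson, "Limitations on the expressive power of convex cones without long chains of faces", *SIAM J. Optim.* 30 (2020), 1033–1047.

[15] P. Ventura and F. Eisenbrand, "A compact linear program for testing optimality of perfect matchings", *Oper. Res. Lett.* 31 (2003), 429–434.

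[16] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs", *J. Comput. System Sci.* 43 (1991), 441–466.
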